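\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\diag}{diag}

\title{Convergence of Off-policy BRM($\lambda$):\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy BRM($\lambda$) fits a linear value function to a single trajectory of a Markov Decision Process by minimizing a Bellman residual with eligibility traces. We give a short proof of the convergence theorem of Geist and Scherrer for this algorithm. The linear system that it builds converges to the second moment of one random vector, and a suitable weighting of the states reduces this moment to an expectation over one transition. The computation confirms the stated limit matrix. It also shows that the stated limit vector needs a correction, whose necessity is seen on a one-state example. Finally, the argument extends from the original bound on the importance weights to a weaker spectral condition.
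\end{abstract}

\noindent\textbf{Keywords:} Reinforcement Learning, Bellman Residual, Off-policy Learning, Eligibility Traces

\section{Introduction}
\label{sec:intro}

We are interested in the long-run behavior of a least-squares method that evaluates one policy from a trajectory generated by another. The method, off-policy BRM($\lambda$), is due to \citet{SG11} and \citet{GS13}. Theorem~3 of the latter article\footnote{Throughout, the numbering and formulas of \citet{GS13} are those of the arXiv version.} states that it converges almost surely when the discounted importance weights are bounded by some $\beta<1$, and gives the limit in closed form.

The only proof we know is the original one, which adapts an argument of \citet{BY09}. It works with the \emph{backward view}, that is with the traces stored by the algorithm. Our first aim is to show that most of its steps disappear in the \emph{forward view}; see Table~\ref{tab:compare}. Our second aim is to settle the value of the limit vector $\tilde b$, whose computation is omitted in the original proof. The formula stated there is false in general. We prove the theorem under the same assumptions with the correct vector, and we determine exactly when the two formulas agree.

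\begin{table}[tbh]
\centering\small
\begin{tabular}{l||l|l}
 & \citet[App.~B]{GS13} & this article\\ \hline\hline
existence & traces cut at depth $l$, three error bounds, & one geometric bound,\\
of the limit & ergodic theorem on windows, then $l\to\infty$ & ergodic theorem\\ \hline
matrix $\tilde A$ & multi-step moments by induction, nested sums & one-step moments\\ \hline
vector $\tilde b$ & left to a similar argument & obtained along with $\tilde A$
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\end{table}

The tools we use have a history. The Bellman equation for the second moment of a return goes back to \citet{Sobel82}. It was used for policy evaluation by \citet{TDM13}, and written for off-policy $\lambda$-returns by \citet{WW16}. Our Lemma~\ref{lem:onestep} is an adjoint form of that equation, with a weight vector analogous to the follow-on vector of \citet{SMW16}. \citet[App.~C]{GS13} themselves expand a product of two forward recursions, in order to derive a gradient algorithm. Ergodic theory was applied to the traces of off-policy LSTD($\lambda$) by \citet{Yu12}, and our Lemma~\ref{lem:lln} is an easy case of a theorem of \citet{Maker40}, which we do not need to invoke. What we add is the way these ideas combine into a short analysis of BRM($\lambda$).

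Section~\ref{sec:background} sets the notation and recalls the algorithm. Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:complements} compares it with the original statement and weakens its assumption, and Section~\ref{sec:conclusion} concludes.

\section{Background}
\label{sec:background}

Fix a Markov Decision Process with states $1,\dots,N$, finitely many actions, transition probabilities $P(s'|s,a)$, rewards $R(s,a)$ and discount factor $\gamma\in[0,1)$. The target policy $\pi$ has transition matrix $P$ and mean reward vector $R^\pi$. The trajectory $(s_k,a_k,r_k)_{k\ge1}$, with $r_k=R(s_k,a_k)$, follows a behavior policy $\pi_0$ with transition matrix $P_0$. The importance weights are $\rho(s,a)=\pi(a|s)/\pi_0(a|s)$. For them to make sense, $\pi$ must vanish wherever $\pi_0$ does, and we set $\rho=0$ there. The $N\times p$ feature matrix $\Phi$ has rows $\phi(s)^T$. Given $\lambda\in[0,1]$, write
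\[
c=\lambda\gamma,\qquad \rho_k=\rho(s_k,a_k),\qquad
\Delta\phi_k=\phi(s_k)-\gamma\rho_k\phi(s_{k+1}),\qquad
\tilde\rho_j^{k-1}=\prod_{l=j}^{k-1}(c\rho_l),
\]
an empty product being $1$.

Let $E_s$ be the expectation under $\pi_0$ given $s_1=s$. For a nonnegative vector $\nu$, not necessarily of sum one, let $E_\nu=\sum_s\nu(s)E_s$. Let $\tilde P$ be the matrix with entries $\tilde p_{ss'}=\sum_a\pi(a|s)\rho(s,a)P(s'|s,a)$. Since $\pi_0\rho=\pi$, we have for every function $f$ of the state
\begin{equation}
\label{eq:is}
E_s[\rho_1r_1]=R^\pi(s),\qquad
E_s[\rho_1f(s_2)]=(Pf)(s),\qquad
E_s[\rho_1^2f(s_2)]=(\tilde Pf)(s).
\end{equation}

\paragraph{Off-policy BRM($\lambda$).}
Stack the data of one transition in a vector $u_k\in\mathbb R^{p+1}$, and form its forward sums:
\[
u_k=\begin{pmatrix}\Delta\phi_k\\ \rho_kr_k\end{pmatrix},\qquad
g_{j\to i}=\begin{pmatrix}\psi_{j\to i}\\ z_{j\to i}\end{pmatrix}
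=\sum_{k=j}^i\tilde\rho_j^{k-1}u_k .
\]
After $i$ transitions, BRM($\lambda$) minimizes $\sum_{j\le i}(z_{j\to i}-\psi_{j\to i}^T\omega)^2$ over $\omega\in\mathbb R^p$. Its batch estimate is thus $\theta_i=\tilde A_i^{-1}\tilde b_i$, where
\[
\tilde A_i=\sum_{j=1}^i\psi_{j\to i}\psi_{j\to i}^T
\qquad\text{and}\qquad
\tilde b_i=\sum_{j=1}^i\psi_{j\to i}z_{j\to i}
\]
are two blocks of the matrix $\sum_{j\le i}g_{j\to i}g_{j\to i}^T$. The recursive implementation starts from a vector $\theta_0$ and a positive definite matrix $C_0$, and returns (see Appendix~\ref{app:rec})
\begin{equation}
\label{eq:rec}
\theta_i=(C_0^{-1}+\tilde A_i)^{-1}(C_0^{-1}\theta_0+\tilde b_i).
\end{equation}

\paragraph{The Ergodic Theorem.}
We use Birkhoff's theorem in the following textbook form \citep[Sec.~6.1--6.2]{Durrett19}. \emph{If $(X_k)$ is a stationary irreducible finite Markov chain and $F$ is an integrable function of its path, then $\frac1i\sum_{j=1}^iF(X_j,X_{j+1},\dots)\to E[F(X_1,X_2,\dots)]$ almost surely.} Aperiodicity is not required.

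When $P_0$ is irreducible, this applies to $X_k=(s_k,a_k)$, on the pairs such that $\pi_0(a|s)>0$. The stationary distribution $\mu_0$ of $P_0$ then charges every state, so the convergence holds from every initial state.\footnote{Birkhoff's theorem is only a convenience here: Appendix~\ref{app:elem} replaces it by a short variance bound.}

\section{Convergence of off-policy BRM($\lambda$)}
\label{sec:main}

\begin{theorem}
\label{th:main}
Let $P_0$ be irreducible, with stationary distribution $\mu_0$, and suppose that for some $\beta<1$,
\begin{equation}
\label{eq:cond}
\lambda\gamma\rho(s,a)\le\beta\qquad\text{for all }(s,a).
\end{equation}
Define $Q=(I-cP)^{-1}$, $d=(I-c^2\tilde P^T)^{-1}\mu_0$, and
\begin{gather*}
D=\diag(d),\qquad D'=\diag(\tilde P^Td),\qquad S=c(DP-\gamma D')Q,\\
\tilde R(s')=\sum_{s,a}d(s)\pi(a|s)\rho(s,a)R(s,a)P(s'|s,a).
\end{gather*}
Then, from any initial state, $\frac1i\tilde A_i$ and $\frac1i\tilde b_i$ converge almost surely to
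\begin{align*}
\tilde A&=\Phi^T\left[D-\gamma DP-\gamma P^TD+\gamma^2D'+S(I-\gamma P)+(I-\gamma P^T)S^T\right]\Phi,\\
\tilde b&=\Phi^T\left[(D+S)R^\pi-\gamma(1-\lambda)Q^T\tilde R\right].
\end{align*}
If $\Phi$ has full column rank,\footnote{This is implicit in \citet{GS13}, and necessary for $\tilde A^{-1}$ to exist.} then $\tilde A$ is positive definite and BRM($\lambda$), in batch or recursive form, converges almost surely to $\tilde A^{-1}\tilde b$.
\end{theorem}

By Equation~\eqref{eq:is}, the row sums of $c^2\tilde P$ are $E_s[(c\rho_1)^2]\le\beta^2<1$. Hence $d=\sum_{k\ge0}(c^2\tilde P^T)^k\mu_0$ is well defined and nonnegative.

The proof studies a single object, the untruncated forward sum
\begin{equation}
\label{eq:forward}
g_j=\begin{pmatrix}\psi_j\\ z_j\end{pmatrix}
=\sum_{k=j}^\infty\tilde\rho_j^{k-1}u_k
=u_j+c\rho_j\,g_{j+1}.
\end{equation}
We show that the limit is its second moment, reduce this moment to one transition, and read off the blocks.

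\subsection{Existence of the limit}

\begin{lemma}
\label{lem:lln}
Almost surely, $\frac1i\sum_{j=1}^ig_{j\to i}g_{j\to i}^T\to E_{\mu_0}[g_1g_1^T]$.
\end{lemma}
\begin{proof}
The vectors $u_k$ take finitely many values, and $\tilde\rho_j^{k-1}\le\beta^{k-j}$. So the series \eqref{eq:forward} converges and, for some constant $L$,
\begin{equation}
\label{eq:bounds}
\|g_j\|\le L,\qquad \|g_{j\to i}\|\le L,\qquad \|g_j-g_{j\to i}\|\le L\beta^{i-j+1}.
\end{equation}
As $\|gg^T-hh^T\|\le(\|g\|+\|h\|)\|g-h\|$ in Euclidean norms, we get for all $i$
\[
\sum_{j=1}^i\|g_jg_j^T-g_{j\to i}g_{j\to i}^T\|\le\frac{2L^2}{1-\beta}.
\]
It is therefore enough to average $g_jg_j^T$. This is a fixed bounded function of the path from time $j$ on, and the ergodic theorem applies.
\end{proof}

\subsection{Reduction to one transition}

We use the Markov property in the following form: given $(s_1,a_1,s_2)$, the vector $g_2$ is distributed as $g_1$ is for a trajectory started at $s_2$.

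Apply $E_s$ to $g_1=u_1+c\rho_1g_2$. By Equation~\eqref{eq:is}, the matrix $m$ with rows $E_s[g_1]^T$ satisfies $m=\big((I-\gamma P)\Phi,\ R^\pi\big)+cPm$. Hence
\begin{equation}
\label{eq:mean}
m=\big(\Psi,\ QR^\pi\big)\qquad\text{with}\qquad\Psi=Q(I-\gamma P)\Phi.
\end{equation}
For the second moment, the key point is that weighting the initial state by $d$ cancels the term that is quadratic in $g_2$.

\begin{lemma}
\label{lem:onestep}
We have $E_{\mu_0}[g_1g_1^T]=E_d\left[u_1u_1^T+c\rho_1(u_1g_2^T+g_2u_1^T)\right]$.
\end{lemma}
\begin{proof}
The Markov property and Equation~\eqref{eq:is} give $E_d[\rho_1^2g_2g_2^T]=E_{\tilde P^Td}[g_1g_1^T]$. Since $\mu_0=d-c^2\tilde P^Td$, it follows that
\[
E_{\mu_0}[g_1g_1^T]=E_d\left[g_1g_1^T-c^2\rho_1^2\,g_2g_2^T\right].
\]
Now substitute $g_1=u_1+c\rho_1g_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Let $x\in\mathbb R^N$ be the indicator vector of $s_1$, and let $y$ be $\rho_1$ times the indicator vector of $s_2$. Then $\Delta\phi_1=\Phi^T(x-\gamma y)$. By Equation~\eqref{eq:is} and the definition of $\tilde R$,
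\begin{gather*}
E_d[xx^T]=D,\qquad E_d[xy^T]=DP,\qquad E_d[yy^T]=D',\\
E_d[x\rho_1r_1]=DR^\pi,\qquad E_d[y\rho_1r_1]=\tilde R.
\end{gather*}
In particular, $cE_d[\Delta\phi_1y^T]Q=\Phi^TS$.

The right side of Lemma~\ref{lem:onestep} is affine in $g_2$, so we may replace $g_2$ by its mean given $(s_1,a_1,s_2)$. By Equation~\eqref{eq:mean}, this turns $\rho_1\psi_2$ into $\Psi^Ty$ and $\rho_1z_2$ into $y^TQR^\pi$. The limits provided by Lemma~\ref{lem:lln} are thus
\begin{align*}
\lim\tfrac1i\tilde A_i
&=E_d[\Delta\phi_1\Delta\phi_1^T]+cE_d[\Delta\phi_1y^T]\Psi+c\Psi^TE_d[y\Delta\phi_1^T]\\
&=\Phi^T(D-\gamma DP-\gamma P^TD+\gamma^2D')\Phi+\Phi^TS(I-\gamma P)\Phi+\Phi^T(I-\gamma P^T)S^T\Phi,\\[4pt]
\lim\tfrac1i\tilde b_i
&=E_d[\Delta\phi_1\rho_1r_1]+cE_d[\Delta\phi_1y^T]QR^\pi+c\Psi^TE_d[y\rho_1r_1]\\
&=\Phi^T(DR^\pi-\gamma\tilde R)+\Phi^TSR^\pi+c\Psi^T\tilde R.
\end{align*}
The first is $\tilde A$. The second is $\tilde b$, because
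\[
c\Psi-\gamma\Phi=Q\left[c(I-\gamma P)-\gamma(I-cP)\right]\Phi=-\gamma(1-\lambda)Q\Phi.
\]

If $\Phi$ has full column rank, so has $\Psi$, since $Q(I-\gamma P)$ is invertible. For $\omega\ne0$, Jensen's inequality and Equation~\eqref{eq:mean} then give
\[
\omega^T\tilde A\omega=E_{\mu_0}[(\psi_1^T\omega)^2]\ge\sum_s\mu_0(s)\,(\Psi\omega)(s)^2>0.
\]
So $\tilde A_i$ is eventually invertible, and $(\frac1i\tilde A_i)^{-1}\frac1i\tilde b_i\to\tilde A^{-1}\tilde b$. The estimate \eqref{eq:rec} has the same limit, as its two extra terms vanish after division by $i$. \qed

\section{Complements on the limit and on the assumption}
\label{sec:complements}

The proof is now complete. This section relates Theorem~\ref{th:main} to the original statement, and then goes slightly beyond it.

\subsection{The limit vector}

The assumptions of Theorem~\ref{th:main} and the matrix $\tilde A$ are those of \citet{GS13}. In place of $\tilde b$, they give
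\[
b^{\mathrm{GS}}=\Phi^T\left[(I-\gamma P^T)Q^TD+S\right]R^\pi.
\]
Since $(I-\gamma P^T)Q^T=I-\gamma(1-\lambda)Q^TP^T$, we have
\begin{equation}
\label{eq:gap}
\tilde b-b^{\mathrm{GS}}=\gamma(1-\lambda)\Phi^TQ^T\big(P^TDR^\pi-\tilde R\big).
\end{equation}
The original formula is therefore true exactly when the right side is zero, and Theorem~\ref{th:main} proves it in every such case. This includes $\lambda=1$. It also includes on-policy learning with rewards that depend only on the state, where $\tilde R=P^TDR^\pi$. In general, $b^{\mathrm{GS}}$ misses the covariance of $\rho_1r_1$ and $y$ given $s_1$, which both depend on the action $a_1$.

For a counterexample, take one state and two actions, with $\phi=1$, $R=1$, $\gamma=\frac12$ and $\lambda=0$. Let $\pi_0$ be uniform and let $\pi$ always choose the first action. All the assumptions hold, and $\rho_j\in\{0,2\}$. Thus $\psi_{j\to i}z_{j\to i}=(1-\rho_j/2)\rho_j=0$, so that $\tilde b_i=0$ on every trajectory. Here $P=Q=D=1$, $S=0$ and $D'=\tilde R=2$. This gives $\tilde A=\frac12$ and $\tilde b=0$, whereas $b^{\mathrm{GS}}=\frac12$. The algorithm converges to $0$, and not to $\tilde A^{-1}b^{\mathrm{GS}}=1$. In this example $\tilde R=2D$ for every $\lambda<1$, so the gap \eqref{eq:gap} is nonzero for all these values.

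\subsection{Extension to unbounded traces}

\citet{GS13} raise the question of removing Condition~\eqref{eq:cond}. Reading the bounds \eqref{eq:bounds} in mean square gives a partial answer.

\begin{proposition}
\label{prop:spectral}
Theorem~\ref{th:main} still holds if Condition~\eqref{eq:cond} is replaced by the assumption that $c^2\tilde P$ has spectral radius smaller than $1$.
\end{proposition}
\begin{proof}
The series defining $d$ still converges. Consider a stationary trajectory indexed by $\mathbb Z$. As $\mu_0>0$, almost sure statements and square integrability carry over to every initial state. Iterating Equation~\eqref{eq:is} gives
\[
E\big[(\tilde\rho_j^{k-1})^2\big]=\mu_0^T(c^2\tilde P)^{k-j}\mathbf 1=O(\beta^{2(k-j)})
\]
for some $\beta<1$. Hence the series \eqref{eq:forward} converges absolutely, almost surely and in mean square, and the bounds \eqref{eq:bounds} hold for the norm $E[\|\cdot\|^2]^{1/2}$. By the Cauchy--Schwarz inequality, the variables
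\[
\epsilon_i=\sum_{j=-\infty}^i\|g_jg_j^T-g_{j\to i}g_{j\to i}^T\|
\]
have mean at most $2L^2/(1-\beta)$. They are identically distributed, so $\sum_{i\ge1}\Pr(\epsilon_i>ti)\le E[\epsilon_0]/t$ for every $t>0$. By the Borel--Cantelli lemma, $\epsilon_i/i\to0$ almost surely. Lemma~\ref{lem:lln} now follows from the ergodic theorem, applied to the integrable function $g_1g_1^T$. The rest of Section~\ref{sec:main} only needs $g_1$ to be square integrable.
\end{proof}

This assumption is strictly weaker. For the two policies of the above example, it reads $\lambda\gamma<1/\sqrt2$, while Condition~\eqref{eq:cond} reads $\lambda\gamma<1/2$.

\section{Conclusion and Future Work}
\label{sec:conclusion}

We have derived the convergence of off-policy BRM($\lambda$), with its explicit limit, from the ergodic theorem and the recursion $g_1=u_1+c\rho_1g_2$. This corrects the limit vector, and covers every case in which the series $\sum_k(c^2\tilde P^T)^k\mu_0$ converges. When that series diverges, $\tilde A_i^{-1}\tilde b_i$ might still have a limit, as \citet{GS13} point out. Our argument does not address this case.

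\appendix

\section{The recursive form of BRM($\lambda$)}
\label{app:rec}

Equation~\eqref{eq:rec} belongs to the derivation of the algorithm \citep[App.~A]{GS13} rather than to its analysis. We check it for completeness.

In our stacked notation, Algorithm~4 of that article keeps a scalar trace $q_i$ and a vector trace $h_i\in\mathbb R^{p+1}$, both initially zero. With $\eta_i=c\rho_{i-1}$ (and $\eta_1=0$), it computes
\[
q_i=\eta_i^2q_{i-1}+1,\qquad h_i=\eta_ih_{i-1}+q_iu_i,\qquad
v_i=\frac{\eta_ih_{i-1}}{\sqrt{q_i}},\qquad w_i=\sqrt{q_i}\,u_i+v_i.
\]
Let $U_i$ consist of the first $p$ rows of $(w_i,\ v_i)$, and write $(w_i,\ -v_i)^T=(V_i,\ W_i)$, where $W_i$ is the last column. With $K_i=C_{i-1}U_i(I_2+V_iC_{i-1}U_i)^{-1}$, the updates are
\[
\theta_i=\theta_{i-1}+K_i(W_i-V_i\theta_{i-1}),\qquad C_i=C_{i-1}-K_iV_iC_{i-1}.
\]

We have $g_{j\to i}=g_{j\to i-1}+\tilde\rho_j^{i-1}u_i$, with $g_{i\to i-1}=0$. By induction, $q_i=\sum_{j\le i}(\tilde\rho_j^{i-1})^2$ and $h_i=\sum_{j\le i}\tilde\rho_j^{i-1}g_{j\to i}$. The increment of $\sum_{j\le i}g_{j\to i}g_{j\to i}^T$ at step $i$ is therefore
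\[
q_iu_iu_i^T+\eta_i(u_ih_{i-1}^T+h_{i-1}u_i^T)=w_iw_i^T-v_iv_i^T.
\]
Its first $p$ rows give $\tilde A_i=\tilde A_{i-1}+U_iV_i$ and $\tilde b_i=\tilde b_{i-1}+U_iW_i$.

Let $B_i=C_0^{-1}+\tilde A_i$, which is positive definite, and suppose that $C_{i-1}=B_{i-1}^{-1}$. Then $\det(I_2+V_iC_{i-1}U_i)=\det B_i/\det B_{i-1}\neq0$, so $K_i$ is defined, and $B_iK_i=U_i$. Multiplying the updates by $B_i$ yields $B_iC_i=I$ and $B_i\theta_i=B_{i-1}\theta_{i-1}+U_iW_i$. Equation~\eqref{eq:rec} follows by induction.

\section{Proof of Lemma~\ref{lem:lln} without Birkhoff's theorem}
\label{app:elem}

Assume Condition~\eqref{eq:cond}. Let $M(s)=E_s[g_1g_1^T]$, and let $\xi_j$ be a fixed entry of $g_jg_j^T-M(s_j)$. For $k>j$, replacing $g_j$ by $g_{j\to k-1}$ changes $\xi_j$ by $O(\beta^{k-j})$, by Equation~\eqref{eq:bounds}. The result is a function of $(s_1,a_1,\dots,s_k)$, given which $\xi_k$ has mean zero. Hence $E[\xi_j\xi_k]=O(\beta^{k-j})$, and $\frac1i\sum_{j\le i}\xi_j$ has second moment $O(1/i)$.

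This is summable along $i=n^2$, so the average tends to $0$ almost surely along the squares. It then does so along all $i$, because the $\xi_j$ are bounded. Finally, the frequencies of visits to the states tend to $\mu_0$, so $\frac1i\sum_{j\le i}M(s_j)\to E_{\mu_0}[g_1g_1^T]$.

\end{document}
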